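# Approximating Matroids without Long Lines Everywhere

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goemans, Harvey, Iwata and Mirrokni showed that polynomially many queries determine the rank function of an $n$-element matroid, on all sets at once, up to a factor of about $\sqrt n$. They also showed that this is nearly optimal, by hiding a set of low rank in a uniform matroid. We ask which other matroids can hide such a set.

Let $\ell$ be the largest number of points on a line in any minor of the unknown matroid. We show that every linear matroid, over any field, can be approximated everywhere within a factor $O(\ell\log^3 n)$ from $\mathrm{poly}(n)$ rank queries. In characteristic zero the factor is $O(\ell\log\ell)$, independent of $n$. The first bound holds for any class of $2^{\mathrm{poly}(n)}$ matroids, linear or not. These are bounds on queries, not on running time. The main tool is a random walk up the lattice of flats, which we show leaves a trace of large entropy on every independent set.

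A polynomial dependence on $\ell$ is necessary: no algorithm achieves a factor $o(\sqrt\ell/\log n)$. Exact reconstruction takes exponentially many queries even for real matroids with $\ell\le5$.

## 1 Introduction

Let $M$ be a matroid on $[n]=\{1,\dots,n\}$, $n\ge 2$, with rank function $r$. We have access to $M$ only through an oracle that returns $r(S)$ for a given set $S$. The matroid is *linear* if it can be represented by vectors over some field.

The *$\ell$-point line* is the uniform matroid $U_{2,\ell}$. We define the *line length* of $M$ by

$$\ell(M)=\max\{\,\ell : U_{2,\ell}\text{ is a minor of }M\,\},$$

with $\ell(M)=2$ if $M$ has rank less than two.

### 1.1 Background

Goemans, Harvey, Iwata and Mirrokni [11] introduced the problem of approximating a submodular function everywhere. For matroid rank functions they obtained the factor $\sqrt n+\epsilon$ from an ellipsoid inscribed in the symmetrized matroid polytope. Their lower bound of $\Omega(\sqrt n/\log n)$ starts from a uniform matroid and lowers the rank of one random set, a change that a fixed query almost never detects. All the matroids involved are representable over $\mathbb R$, so linearity alone does not help.

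That uniform matroid has line length almost $n$. Many matroids of interest have much shorter lines. A matroid representable over $\mathbb F_q$ has $\ell\le q+1$. An integer matrix with subdeterminants at most $\Delta$ in absolute value has $\ell\le2\Delta+1$, as one sees by reducing modulo a prime in $(\Delta,2\Delta]$. Bounded line length is a standard hypothesis in extremal matroid theory [8], and it is much weaker than representability over a fixed finite field.

### 1.2 Contributions

Does the $\sqrt n$ barrier depend on the long lines in the hard instance? We study the following problem.

**Problem 1** *Let $\mathcal K$ be a known class of matroids on $[n]$. Given a rank oracle for $M\in\mathcal K$, make $\mathrm{poly}(n)$ queries and then specify a function $\hat r$ which, with probability at least $2/3$, satisfies $\hat r(S)\le r(S)\le\alpha\,\hat r(S)$ for all $S\subseteq[n]$. How small can $\alpha$ be in terms of $\ell=\ell(M)$?*

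We prove the following results.

- For the class of all linear matroids, and for any class with $2^{\mathrm{poly}(n)}$ members, one can achieve $\alpha=O(\ell\log^3n)$ (Theorem 10). The algorithm is told neither $\ell$ nor the field.
- If $M$ is representable in characteristic zero, the same algorithm achieves $\alpha=O(\ell\log\ell)$ (Theorem 8). For real matroids, excluding any one line thus replaces $\sqrt n$ by a constant.
- Every algorithm has $\alpha=\Omega(\sqrt\ell/\log n)$, and $\alpha=1$ is impossible even for $\ell\le5$ (Section 6). Both statements hold for real matroids.

Hence the best factor for linear matroids of line length at most $\ell$ is polylogarithmic in $n$ exactly when $\ell$ is, and it is $n^{o(1)}$ exactly when $\ell$ is.

The upper bounds follow from a statement about arbitrary matroids (Theorem 5). If any matroid $M'$ gives some set a much smaller rank than $M$ does, then a simple random test exposes the difference without knowing that set.

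Our algorithm chooses its queries in polynomial time, but it evaluates $\hat r$ by exhaustive search over $\mathcal K$. We do not know whether that step can be made efficient. We also leave open the exponent of $\ell$, which lies between $1/2$ and $1$, and whether the bound on $|\mathcal K|$ can be dropped.

### 1.3 Related work

Svitkina and Fleischer [19] sharpened the lower bound of [11] to $\Omega(\sqrt{n/\log n})$. Balcan and Harvey [2] constructed matroids whose rank functions cannot be learned, or even stored in polynomial space, within a factor much below $n^{1/3}$; see also [1]. Cohavi and Dobzinski [5] reduced the number of queries needed for a factor $\tilde O(\sqrt n)$. Iyer, Jegelka and Bilmes [12] improved the factor for functions of small curvature, but any matroid with a circuit of size at least two has curvature one.

A binary matroid can be recovered exactly from its fundamental circuits with respect to one basis. For fixed prime fields, Geelen and Whittle developed a structure theory of inequivalent representations [9] and derived short rank certificates of non-representability [10]. Our setting includes infinite fields, where exact recovery is impossible. We know of no earlier polynomial improvement on $\sqrt n$ for real matroids of bounded line length.

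Several ingredients are borrowed. Our walk is a variant of Karger's random contraction [13] in which all parallel classes are equally likely, whatever their sizes. The passage from testing to learning is Occam's razor [4]. Lemma 1 is a form of a theorem of Razborov [17], and Lemma 3 is a standard change of measure. Section 4 uses the scaling of Barthe [3] and Forster [7], and bounds ranks through orthogonal projections in the spirit of Lubotzky and Zelmanov [14]. The lower bounds adapt constructions from [11] and [18].

### 1.4 Algorithmic Approach

If a set $S$ of size $s$ has rank $k$, then flats can meet it in at most $(\mathrm es/k)^k$ ways. Suppose we can sample a flat $F^*$ such that $F^*\cap S$ has entropy proportional to $|S|$ for every independent set $S$. Then any matroid that gives such a set a very small rank is soon refuted, because some sample is not one of its flats.

We obtain $F^*$ by contracting random parallel classes and stopping at a random time. To bound the entropy of $C=F^*\cap S$ from below, we show that knowing $C$ in advance helps to predict the steps of the walk. The line length enters only through a bound on the probability that two given elements both lie in $F^*$.

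## 2 Mathematical Preliminaries

We refer to Oxley [16] for matroid theory. Entropy is denoted by $H$ and uses natural logarithms.

**Flats and points.** Write $\mathrm{cl}$ for closure and $r(X\mid F)=r(X\cup F)-r(F)$. A *point over* a flat $F$ is a parallel class of $M/F$. The points over $F$ partition $[n]\setminus F$, and $F\cup v$ is a flat for each point $v$. We use three basic facts.

(F1) A flat containing $F$ either contains a given point over $F$ or is disjoint from it.

(F2) For a point $v$ over $F$, we have $r(X\mid F\cup v)=r(X\mid F)-1$ if $v\subseteq\mathrm{cl}(F\cup X)$, and $r(X\mid F\cup v)=r(X\mid F)$ otherwise.

(F3) A flat of rank $r(F)+2$ that contains $F$ contains at most $\ell(M)$ points over $F$.

**Blocks.** A *block* is a matroid of positive rank whose ground set is the disjoint union of two bases.

(F4) A nonempty loopless matroid whose size is at least twice its rank has a restriction that is a block.

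To see this, let $\rho$ be the rank function and take a minimal nonempty set $A$ with $|A|\ge2\rho(A)$. Then $|A|\ge2$, and every nonempty proper subset $X$ has $|X|\le2\rho(X)-1$. Hence $|A|=2\rho(A)$. Edmonds' theorem [6] states that a matroid with $|X|\le2\rho(X)$ for all $X$ is the union of two independent sets. Here these must be disjoint bases of $A$.

**Connectivity.** The *connectivity function* of a matroid on $A$ is

$$\lambda(X)=\rho(X)+\rho(A\setminus X)-\rho(A)=\max_B|B\cap X|-\min_B|B\cap X|,\tag{1}$$

where $B$ ranges over the bases. It is non-negative, symmetric and submodular. Sets $Y_1,\dots,Y_m$ *separate* $A$ if, for every two distinct elements, some $Y_i$ contains exactly one of them. The following lemma is proved in Appendix A.1.

**Lemma 1 (after Razborov [17])** *If $Y_1,\dots,Y_m$ separate $A$, then $\lambda(X)\le2\sum_i\lambda(Y_i)$ for every $X\subseteq A$.*

## 3 Random Flats and Entropy

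Section 3.1 defines the walk. Section 3.2 bounds its entropy, assuming an expansion property of blocks that is proved in Sections 4 and 5. Section 3.3 gives the algorithm. Throughout, $\ell=\ell(M)$.

### 3.1 The walk

The *random chain* of $M$ starts at $F_0=\mathrm{cl}(\emptyset)$. While $F_i\ne[n]$, it picks a uniformly random point $v_i$ over $F_i$ and sets $F_{i+1}=F_i\cup v_i$. Two elements $e,f\notin F_i$ lie in the same point exactly when $r(\{e,f\}\mid F_i)=1$, so a chain can be sampled with $O(n^3)$ queries.

For the analysis we stop the chain early. In round $i$ of the *stopped walk*, an urn holds one ticket for each point over $F_i$ and $4\ell$ stop tickets. Let $u_i$ be the total number of tickets, and draw one uniformly. If it is a point $v_i$, set $F_{i+1}=F_i\cup v_i$. Otherwise the walk ends at $F^*=F_i$.

Conditioned on not stopping, the point is uniform. We may therefore regard $F^*$ as a member of the random chain. Put

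$$\theta=\frac1{4\ell+1}.$$

**Lemma 2** *Condition on any history that brings the stopped walk to the start of a round at $F$. If $e$ and $f$ lie in different points over $F$, then*

$$\Pr[e\in F^*]=\theta\qquad\text{and}\qquad\Pr[e,f\in F^*]\le\theta/5.$$

**Proof.** As long as $e$ is outside the current flat, exactly one ticket brings it in and $4\ell$ tickets stop the walk. This gives the first claim.

As long as $r(\{e,f\}\mid F_i)=2$, at most $\ell$ tickets lower this number, by (F2) and (F3). So it drops to $1$ before the walk stops with probability at most $\ell/(\ell+4\ell)=1/5$. At that moment one of $e,f$ is still outside the flat, and that element later enters with probability $\theta$. □

The next lemma says that a random variable which helps to predict the walk has large entropy. Let $C$ be a function of the stopped walk. A *marking rule* specifies, for each possible value $X$ of $C$ and each round $i$, a set $\mathcal M_i(X)$ of points over $F_i$. This set may depend only on $X$ and on the draws before round $i$. Define

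$$J=\#\{\,i: v_i\in\mathcal M_i(C)\,\},\qquad\Lambda=\sum_i\frac{|\mathcal M_i(C)|}{u_i},$$

where the sum runs over all rounds, including the last. If the marks did not depend on $C$, then $J$ and $\Lambda$ would have the same mean.

**Lemma 3** *If $\mathrm E[J]\ge x\ge y\ge\mathrm E[\Lambda]$ and $y>0$, then $H(C)\ge(x-y)^2/(2x)$.*

The proof is in Appendix A.2.

### 3.2 The entropy of the trace on an independent set

In a matroid of rank $d$, a random set that contains each element with probability at least $a$ has expected rank at least $ad$. We need a gain over this bound when the set also tends to split pairs.

**Definition 1** *A block of rank $d$, with rank function $\rho$, is $L$-expanding if the following holds for all $a,b\ge0$. Whenever a random subset $Y$ satisfies*

$$\Pr[e\in Y]\ge a\quad\text{and}\quad\Pr[e\in Y,\ f\notin Y]\ge b\qquad\text{for all distinct }e,f,$$

*we have $\mathrm E[\rho(Y)]\ge(a+b/L)\,d$.*

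**Theorem 4** *Let $L\ge1$, and suppose that every minor of $M$ that is a block is $L$-expanding. Then every independent set $S$ satisfies*

$$H(F^*\cap S)\ \ge\ \frac{\theta\,|S|}{512\,L^2}.$$

**Proof.** Let $s=|S|\ge1$, $C=F^*\cap S$ and $\epsilon=1/(4L)$. For a point $v$ over a flat $F$, define

$$p_F(v)=\Pr\big[\,v\subseteq\mathrm{cl}(F\cup C)\ \big|\ \text{a round starts at }F\,\big].$$

By the Markov property, further conditioning on the earlier history does not change this number. Since $\mathrm{cl}(F\cup C)\subseteq F^*$, Lemma 2 gives $p_F(v)\le\theta$. Also $p_F(v)=0$ unless $v\subseteq\mathrm{cl}(F\cup S)$. Call $v$ *heavy* if $p_F(v)\ge(1-\epsilon)\theta$.

*An auxiliary flat.* Alongside the current flat $F$ of the walk we maintain a flat $G\supseteq F$, initially $F_0$. It is updated in two ways.

1. Before each draw, repeat the following while at least $2s$ heavy points over $F$ lie outside $G$. Choose one element from each of these points. The chosen elements are not loops of $M/G$, by (F1). They have rank at most $s$ in $M/G$, because they lie in $\mathrm{cl}(F\cup S)$. By (F4), some subset $A$ of them is a block in $M/G$. Replace $G$ by $\mathrm{cl}(G\cup A)$.
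2. When a point $v$ is drawn, replace $G$ by $\mathrm{cl}(G\cup v)$.

All choices in step 1 follow a fixed rule, so they are determined by the earlier draws. Let $h$ be the sum of the ranks of all blocks formed during the walk.

The difference $r(G)-r(F)$ starts at zero and is never negative. A block of rank $d$ raises it by $d$, drawing a point inside $G$ lowers it by one, and other draws leave it unchanged. Therefore

$$\text{at most $h$ of the drawn points lie inside $G$ when they are drawn.}\tag{2}$$

*Case 1: $\mathrm E[h]\le s/2$.* Let $\mathcal M_i(X)$ consist of the points contained in $\mathrm{cl}(F_i\cup X)$. The number $r(C\mid F_i)$ starts at $|C|$, since $C$ is independent, and ends at $0$. By (F2) it drops exactly at the marked draws. Thus $J=|C|$ and $\mathrm E[J]=\theta s$.

Conditioning on the history at the start of each round gives

$$\mathrm E[\Lambda]=\mathrm E\Big[\sum_i\frac1{u_i}\sum_{v\text{ over }F_i}p_{F_i}(v)\Big]=\mathrm E\Big[\sum_ip_{F_i}(v_i)\Big],\tag{3}$$

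where the last sum runs over the drawn points. At most $s$ of its terms are nonzero, because each such draw lowers $r(S\mid F_i)$.

At every draw, fewer than $2s$ tickets are heavy points outside $G$, while $4\ell$ are stop tickets. Exactly one stop ticket is drawn in the whole walk. So the expected number of draws of heavy points outside $G$ is at most $2s/(4\ell)\le s/4$. Together with (2), the expected number of heavy draws is at most $3s/4$. Hence

$$\mathrm E[\Lambda]\le(1-\epsilon)\theta s+\epsilon\theta\cdot\tfrac34s=(1-\epsilon/4)\,\theta s.$$

Lemma 3 gives $H(C)\ge\epsilon^2\theta s/32$, which is the claimed bound.

*Case 2: $\mathrm E[h]>s/2$.* Now let $\mathcal M_i(X)$ consist of the points contained in both $\mathrm{cl}(F_i\cup X)$ and the flat $G$ at the time of the draw. The computation (3) applies with the sums restricted to points inside $G$. With (2) and $p_F(v)\le\theta$, it gives

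$$\mathrm E[\Lambda]\le\theta\,\mathrm E[h].$$

To bound $J$ from below, fix an outcome of the walk and follow the quantity

$$D=r(C\mid F)-r(C\mid G).$$

It is zero at the start, when $G=F$. It is also zero at the end, when $C\subseteq F\subseteq G$.

Drawing $v$ lowers $r(C\mid F)$ only if $v\subseteq\mathrm{cl}(F\cup C)$. If such a point lies outside $G$, the draw lowers $r(C\mid G)$ as well. So only marked draws lower $D$, each by one.

When a block $A$ is formed, put $Y=A\cap\mathrm{cl}(F\cup C)$. Since $Y\subseteq\mathrm{cl}(G\cup C)$, the block raises $D$ by

$$r(C\mid G)-r(C\mid G\cup A)=r(A\mid G)-r(A\mid G\cup C)\ \ge\ r(A\mid G)-r(A\mid G\cup Y)=r(Y\mid G).$$

It follows that

$$J\ \ge\sum_{\text{blocks}}r(Y\mid G),\tag{4}$$

where each term uses the flat $G$ just before its block is added.

Condition on the history at the moment a block is formed. Then $F$, $G$ and $A$ are fixed, and $Y$ is a random subset of $A\cap F^*$. The elements of $A$ lie in distinct heavy points over $F$. By Lemma 2, for distinct $e,f\in A$,

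$$\Pr[e\in Y]\ge(1-\epsilon)\theta,\qquad\Pr[e\in Y,\ f\notin Y]\ge(1-\epsilon)\theta-\theta/5\ge\theta/2.$$

The block is $L$-expanding and $1/(2L)=2\epsilon$, so the conditional mean of $r(Y\mid G)$ is at least $(1+\epsilon)\theta\,r(A\mid G)$. Summing in (4) gives $\mathrm E[J]\ge(1+\epsilon)\theta\,\mathrm E[h]$. By Lemma 3,

$$H(C)\ \ge\ \frac{\epsilon^2\theta\,\mathrm E[h]}{2(1+\epsilon)}\ \ge\ \frac{\epsilon^2\theta s}5,$$

which exceeds the claimed bound. □

### 3.3 From entropy to approximation

With $M$ and $L$ as in Theorem 4, define

$$\Gamma=1536\,(4\ell+1)L^2,\qquad\alpha=2\Gamma\ln(2\Gamma)=O\big(\ell L^2\log(\ell L)\big).\tag{5}$$

**Theorem 5** *Let $M'$ be any matroid on $[n]$, with rank function $r'$. If $r(S)>\alpha\,r'(S)$ for some set $S$, then with probability at least $1/n$ the random chain of $M$ contains a set that is not a flat of $M'$.*

**Proof.** Passing to a maximal independent subset, we may assume that $S$ is independent in $M$. Let $s=|S|$ and $k=r'(S)$, so $s>\alpha k$. If $k=0$, then $S$ consists of loops of $M'$ and is disjoint from $F_0$, so $F_0$ is not a flat of $M'$. Assume that $k\ge1$ and that the conclusion fails.

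Whenever $F^*$ is a flat of $M'$, the set $C=F^*\cap S$ is a flat of $M'|S$. Each such flat is spanned by at most $k$ elements, so there are at most $(\mathrm es/k)^k$ of them. Conditioning on whether $F^*$ is a flat of $M'$ gives

$$H(C)\le\ln2+k\ln(\mathrm es/k)+\tfrac1n\,s\ln2\le3k\ln(\mathrm es/k).$$

Put $x=s/k$. By Theorem 4 and the inequality $\ln z\le z-1$ for $z=x/(2\Gamma)$,

$$x\le\Gamma\ln(\mathrm ex)\le\Gamma\ln(2\Gamma)+x/2.$$

Hence $x\le\alpha$, a contradiction. □

> **Algorithm Sample-Flats**
>
> **Input:** A class $\mathcal K$ and a rank oracle for some $M\in\mathcal K$
>
> 1. Sample $n\lceil n+\ln|\mathcal K|\rceil$ independent random chains of $M$.
> 2. Let $\mathcal K'$ consist of the matroids in $\mathcal K$ in which every sampled set is a flat.
> 3. Return $\hat r(S)=\min\{\,r_{M'}(S):M'\in\mathcal K'\,\}$.

Figure 1: The algorithm for Problem 1. It uses neither $\ell$ nor $L$.

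**Theorem 6** *Sample-Flats makes $O(n^4(n+\log|\mathcal K|))$ queries and always has $\hat r\le r$. Under the hypothesis of Theorem 4, with probability at least $1-\mathrm e^{-n}$ we have $r(S)\le\alpha\,\hat r(S)$ for all $S$, with $\alpha$ as in (5).*

**Proof.** Each chain costs $O(n^3)$ queries. Since $M\in\mathcal K'$, we have $\hat r\le r$. Consider $M'\in\mathcal K$ with $r(S)>\alpha\,r_{M'}(S)$ for some $S$. By Theorem 5, it survives each chain with probability at most $1-1/n$, so it lies in $\mathcal K'$ with probability at most $\mathrm e^{-n}/|\mathcal K|$. A union bound completes the proof. □

Nelson [15] proved that, for $n\ge12$, at most $2^{n^3/4}$ matroids on $[n]$ are representable over some field. For the class of all linear matroids, the algorithm therefore makes $O(n^7)$ queries. It remains to bound $L$.

## 4 Matroids of Characteristic Zero

A finitely generated field of characteristic zero embeds in $\mathbb C$. So a matroid representable in characteristic zero is representable over $\mathbb C$, as are its minors.

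**Lemma 7** *Every block representable over $\mathbb C$ is $2$-expanding.*

**Proof.** Let vectors $z_e\in\mathbb C^d$, $e\in A$, represent the block, and let $B_1,B_2$ be disjoint bases. For $t\in\mathbb R^A$, let $V$ be the matrix with columns $\exp(t_e/2)\,z_e$, and let $P=V^*(VV^*)^{-1}V$. This is an orthogonal projection of trace $d$.

We first choose $t$. Consider

$$\Phi(t)=\ln\det(VV^*)-\tfrac12\sum_{e\in A}t_e.$$

By the Cauchy–Binet formula, there is a constant $c>0$ with $\det(VV^*)\ge c\exp(\sum_{e\in B_j}t_e)$ for $j=1,2$ and all $t$. Averaging the logarithms shows that $\Phi\ge\ln c$. A smooth function that is bounded below has points where its gradient is arbitrarily small. Since $\partial\Phi/\partial t_e=P_{ee}-\frac12$, we can make all the diagonal entries of $P$ arbitrarily close to $\frac12$.

For $Y\subseteq A$, the principal submatrix $P_Y$ has rank $\rho(Y)$. Each of its nonzero eigenvalues $\mu$ satisfies $1\ge\mu+(\mu-\mu^2)$. Summing over them and using $P^2=P$, we get

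$$\rho(Y)\ \ge\ \operatorname{tr}P_Y+\operatorname{tr}(P_Y-P_Y^2)=\sum_{e\in Y}P_{ee}+\sum_{e\in Y,\ f\notin Y}|P_{ef}|^2.$$

For a random $Y$ as in Definition 1, this yields

$$\mathrm E[\rho(Y)]\ \ge\ ad+b\sum_{e\ne f}|P_{ef}|^2=ad+b\sum_{e\in A}P_{ee}(1-P_{ee}).$$

The last sum can be made arbitrarily close to $|A|/4=d/2$. □

Taking $L=2$ in Theorem 6 gives our first main result.

**Theorem 8** *If $M\in\mathcal K$ is representable over a field of characteristic zero, then with probability at least $1-\mathrm e^{-n}$ Sample-Flats approximates its rank function everywhere within a factor $O(\ell\log\ell)$.*

## 5 General Matroids

In general there is no projection matrix to work with. Instead we use independent copies of $Y$ as weights and study the bases of maximum weight. We recall two standard facts. These bases are the bases of a matroid, and any other basis can be made strictly heavier by exchanging one element.

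**Lemma 9** *Every block of rank $d$ is $16\ln(2d)$-expanding.*

**Proof.** Let $A=B_1\cup B_2$ be a partition into bases, let $Y,a,b$ be as in Definition 1, and put $\delta=\mathrm E[\rho(Y)]-ad$. Since $\rho(Y)\ge|Y\cap B_1|$, we have $\delta\ge0$, so we may assume $b>0$. Also $b\le\frac12$, because the two ways of splitting a pair are disjoint events.

Take independent copies $Y_1,\dots,Y_m$ of $Y$, where

$$m=\lceil\ln(2d)/b\rceil\le2\ln(2d)/b.$$

They fail to separate $A$ with probability at most $\binom{2d}2(1-2b)^m\le\frac12$.

Give each basis $B$ the weight $w(B)=\sum_i|B\cap Y_i|$, and let $w^*$ be the maximum weight. Let $\lambda$ be the connectivity function of the matroid of maximum-weight bases. We show that $\lambda$ is small on each $Y_i$ and large on $B_1$, unless $\delta$ is large.

*The sets $Y_i$.* Fix $i$, and let $B'$ be a basis maximizing $\sum_{j\ne i}|B'\cap Y_j|$, chosen without reference to $Y_i$. Every maximum-weight basis $B$ has $w(B)\ge w(B')$, and hence $|B\cap Y_i|\ge|B'\cap Y_i|$. By (1),

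$$\lambda(Y_i)\le\rho(Y_i)-|B'\cap Y_i|.$$

Since $B'$ is independent of $Y_i$, we obtain $\mathrm E[\lambda(Y_i)]\le\delta$.

*The set $B_1$.* For $j=1,2$, let $g_j=w^*-w(B_j)\ge0$. As $w^*\le\sum_i\rho(Y_i)$, we have $\mathrm E[g_j]\le m\delta$. The weights are integers, so at most $g_j$ exchanges turn $B_j$ into a maximum-weight basis. Thus some maximum-weight basis has at least $d-g_1$ elements in $B_1$, and some has at most $g_2$. By (1),

$$\lambda(B_1)\ge d-g_1-g_2.$$

Whenever the $Y_i$ separate $A$, Lemma 1 now gives

$$d\ \le\ g_1+g_2+2\sum_i\lambda(Y_i).$$

The right side is always non-negative and has mean at most $4m\delta$. Therefore $d/2\le4m\delta$, and so $\delta\ge bd/(16\ln(2d))$. □

A block that is a minor of $M$ has $2d\le n$. We may thus take $L=16\ln n$ in Theorems 4, 5 and 6 for every matroid.

**Theorem 10** *For every $M\in\mathcal K$, with probability at least $1-\mathrm e^{-n}$ Sample-Flats approximates its rank function everywhere within a factor $O(\ell\log^3n)$. The number of queries is polynomial whenever $|\mathcal K|\le2^{\mathrm{poly}(n)}$, and in particular for the class of all linear matroids.*

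## 6 Lower Bounds

We first show that the factor must grow polynomially with $\ell$. The construction is that of [11], placed on $\ell$ of the elements.

**Proposition 11** *Let $4\le\ell\le n$ and $Q\ge2$. An algorithm that solves Problem 1 with $Q$ queries, for all real matroids of line length at most $\ell$, has $\alpha=\Omega(\sqrt\ell/\log Q)$.*

**Proof.** Make all elements outside $[\ell]$ loops. Let $m=\lfloor\sqrt\ell\rfloor$ and $\beta=\lceil\log_2(4Q)\rceil$, and let $R$ be a uniformly random $m$-subset of $[\ell]$. For $X\subseteq[\ell]$, define

$$r_0(X)=\min\{|X|,m\},\qquad r_R(X)=\min\{|X|,\ m,\ \beta+|X\setminus R|\}.$$

These are truncations of partition matroids, so they are representable over $\mathbb R$. Their line length is at most $\ell$.

For a query $X$, fix a subset $X'$ of size $r_0(X)$. The two answers agree unless $|X'\cap R|>\beta$, which has probability at most

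$$\binom m{\beta+1}\Big(\frac m\ell\Big)^{\beta+1}\le\frac1{(\beta+1)!}\le\frac1{4Q}.$$

So the runs on $r_0$ and $r_R$, with the same coins, coincide with probability at least $3/4$. With positive probability they coincide and both succeed. Then $m=r_0(R)\le\alpha\,\hat r(R)\le\alpha\,r_R(R)\le\alpha\beta$. □

Next we show that short lines do not permit exact reconstruction. This is the usual argument with spikes, which goes back to Seymour [18].

**Proposition 12** *For even $n\ge6$, solving Problem 1 with $\alpha=1$ for real matroids of line length at most $5$ requires $\Omega(2^{n/2})$ queries.*

**Proof.** Let $t=n/2$ and let $c\ne0$. In $\mathbb R^t$, take the unit vectors $x_i$ and the vectors $y_i=x_i+c\mathbf 1$. Call $\{x_i,y_i\}$ a *leg*. Two full legs are dependent. A $t$-set with exactly one full leg is a basis. A transversal of the legs that uses $j$ of the $y_i$ has determinant $1+cj$.

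Every line minor is a restriction of the contraction by some independent set $I$ of size $t-2$. If $I$ contains a full leg, then it misses three legs, and each of these contributes at most one point. All other elements become loops. Otherwise $I$ meets $t-2$ legs, whose remaining elements become parallel, and there are four further elements. So the line length is at most $5$.

For $c=1$ every transversal is a basis. For $c=-1/t$ exactly one transversal $T$ is not. The two rank functions differ only at $T$: for any $Z\ne T$, changing $T$ in one suitable leg gives a common basis that meets $Z$ in at least $|T\cap Z|$ elements. By swapping names within legs we can make $T$ any of the $2^t$ transversals. Finding a uniformly random one with constant probability takes $\Omega(2^t)$ queries. □

## 7 Applications

### 7.1 Comparing Two Matroids

Suppose we have rank oracles for two arbitrary matroids $M$ and $M'$ of line length at most $\ell$. By the proof of Proposition 12, deciding whether they are equal can take exponentially many queries. The approximate question can be answered in polynomial time, with no assumption of linearity.

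Sample $n^2$ random chains of each matroid and test whether their members are flats of the other. A failed test at a flat $F$ and an element $e$ shows that the rank functions differ at $F$ or at $F\cup\{e\}$. If the rank functions differ anywhere by more than the factor $\alpha=O(\ell\log^3n)$, then by Theorem 5 some test fails with probability at least $1-\mathrm e^{-n}$.

### 7.2 Load Balancing

Given matroids $M_1,\dots,M_m$ on $[n]$ with rank functions $r_j$, the load balancing problem asks for a partition $V_1,\dots,V_m$ that minimizes $\max_jr_j(V_j)$. For monotone submodular functions, Svitkina and Fleischer [19] proved that polynomially many queries cannot give a factor $o(\sqrt{n/\log n})$.

Suppose that $m\le\mathrm{poly}(n)$ and that the $M_j$ are linear with line length at most $\ell$. Construct each $\hat r_j$ by Sample-Flats, and let $(V_j)$ minimize $\max_j\hat r_j(V_j)$. With high probability, every partition $(W_j)$ satisfies

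$$\max_jr_j(V_j)\le\alpha\max_j\hat r_j(V_j)\le\alpha\max_j\hat r_j(W_j)\le\alpha\max_jr_j(W_j).$$

So polynomially many queries suffice for a factor $O(\ell\log^3n)$, and for $O(\ell\log\ell)$ in characteristic zero. The same argument applies to minimizing the rank over any known family of sets. For these matroids, hardness beyond such factors can only be computational.

## A Appendix

### A.1 Proof of Lemma 1

Bars denote complements in $A$. Since $\lambda$ is non-negative and submodular, it is subadditive. Using symmetry as well, for any sets $X$ and $X'$,

$$\lambda(X\triangle X')\le\lambda(X\cap\overline{X'})+\lambda(X\cup\overline{X'})\le\lambda(X)+\lambda(X').\tag{6}$$

The sets $Y_1,\dots,Y_j$ cut $A$ into atoms. Let $Z_j$ be a uniformly random union of these atoms. Then $Z_0\in\{\emptyset,A\}$, so $\lambda(Z_0)=0$.

Let $Z$ and $Z'$ be independent copies of $Z_{j-1}$. Then $Z_j$ is distributed as $(Z\cap Y_j)\cup(Z'\cap\overline{Y_j})$, and $Z'$ is distributed as $\overline Z$. Therefore

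$$\begin{aligned}\mathrm E[\lambda(Z_j)]&\le\mathrm E[\lambda(Z\cap Y_j)]+\mathrm E[\lambda(\overline Z\cap\overline{Y_j})]\\&=\mathrm E[\lambda(Z\cap Y_j)+\lambda(Z\cup Y_j)]\\&\le\mathrm E[\lambda(Z_{j-1})]+\lambda(Y_j).\end{aligned}$$

By induction, $\mathrm E[\lambda(Z_m)]\le\sum_i\lambda(Y_i)$.

As the $Y_i$ separate $A$, both $Z_m$ and $Z_m\triangle X$ are uniformly random subsets of $A$. Their symmetric difference is $X$, so (6) gives $\lambda(X)\le2\,\mathrm E[\lambda(Z_m)]$. □

### A.2 Proof of Lemma 3

Let $\eta=x/y-1\ge0$. For a fixed value $X$, let $I_i(X)$ indicate that the ticket drawn in round $i$ lies in $\mathcal M_i(X)$. Define

$$W(X)=\prod_i\frac{1+\eta\,I_i(X)}{1+\eta\,|\mathcal M_i(X)|/u_i}.$$

There are at most $n+1$ rounds, and each factor has conditional mean one given the earlier draws. Hence $\mathrm E[W(X)]=1$.

Let $\pi(X)=\Pr[C=X]$. Then

$$\mathrm E[\pi(C)\,W(C)]\le\mathrm E\Big[\sum_X\pi(X)\,W(X)\Big]=1.$$

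By Jensen's inequality, $\mathrm E[\ln W(C)]\le-\mathrm E[\ln\pi(C)]=H(C)$. On the other hand, $\ln W(C)\ge J\ln(1+\eta)-\eta\Lambda$. Therefore

$$H(C)\ \ge\ x\ln(x/y)-(x-y)\ \ge\ \frac{(x-y)^2}{2x},$$

where the last step uses $-\ln(1-z)\ge z+z^2/2$ with $z=(x-y)/x$. □
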